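# Near-Optimal Stall Time in Fixed Networks of Caches and Disks Using Square-Root Extra Cache

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline integrated prefetching and caching in an arbitrary fixed network of caches and disks that serves one processor, with read and write requests to blocks of equal size. Let $n$ be the number of requests, $K$ the total cache size, and $\rho$ the largest ratio of two transfer times on the same device. Let $\Delta=\sqrt{K\log n}+\log n+\rho$. By rounding a multicommodity flow, we compute in polynomial time a schedule that uses $O(\Delta)$ extra locations per cache and, after a start-up of $O(\Delta)$ transfers, stalls no longer than an optimal schedule without extra cache. For one cache and independent disks without replication, $O(\rho\Delta)$ extra locations suffice with no start-up. The term $\sqrt{K\log n}$ is optimal up to a constant factor unless P = NP, even if an arbitrary approximation factor is allowed. This holds already for two caches in series, and for one cache and one disk with write requests.

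## 1 Introduction

A block requested by a program usually reaches the processor through several levels of memory. The levels differ in size and bandwidth, a block may have copies on several of them, and a modified block must be written back before it can be discarded. Prefetching and caching decisions at one level therefore affect all the others. The theory of stall time minimization has concentrated on one cache and read-only blocks, where a number of extra cache locations independent of the cache size is enough to match the optimum. We ask what happens beyond this case.

The model of Integrated Prefetching and Caching (IPC) is due to Cao et al. [10] and Kimbrel and Karlin [15]. A processor serves a known sequence $\sigma(1),\ldots,\sigma(n)$ of requests in order. Each request needs one time unit, during which its block has to be in cache. Blocks are fetched from disk while other requests are being served. The *stall time* is the total time that the processor waits.

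We use the following extension. A *storage system* is a directed graph $(V,E)$ without loops. Its vertices, the *memories*, are caches and disks, and one cache $r$ belongs to the processor. Its edges, the *links*, are partitioned into *channels*. An input specifies a size $k_v\ge1$ for each cache, a positive integer transfer time $F_e$ for each link, a nonempty set of *home disks* for each block, the initial cache contents, and a sequence of $n\geq 2$ read and write requests. At time 0 every block is on all its home disks. Events occur at integer times and obey three rules.

- A *transfer* along $e=(u,v)$ copies a block from $u$ to $v$ in $F_e$ consecutive time units, during which $u$ must hold the block. A channel carries one transfer at a time. If $v$ is a cache, a location in $v$ is occupied from the start of the transfer. If $v$ is a disk, it must be a home disk of the block.
- A request needs its block in $r$. A write invalidates all other copies of the block, including copies in transit.
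- A cached copy can be evicted at no cost. However, the last cached copy may be evicted only if all home disks hold valid copies.

We assume that a feasible schedule exists and denote the minimum stall time by OPT. Classical IPC with $D$ disks is the star with $D$ links into $r$. The extension also covers write-backs, cache hierarchies with or without demotions, replicated blocks, disks of different speeds and shared buses.

Let $K=\sum_v k_v$ and $F_{\max}=\max_e F_e$. Let $\rho$ be the largest ratio $F_e/F_{e'}$ of two links in the same channel. If each link is its own channel, then $\rho=1$, however different the speeds are. We set
$$\Delta:=\sqrt{K\log n}+\log n+\rho .$$
Throughout the paper the graph is fixed. Constants in $O$-notation and in running times depend on the graph only, and they grow rapidly with its size.

For classical IPC on one disk, Albers, Garg and Leonardi [3] computed optimal schedules by linear programming. Albers and Witt [4] gave a multicommodity flow formulation and, for constant $D$, a 2-approximation with $D-1$ extra cache locations. Dürr and Hurand [12] reduced the running time for one disk to $O(n^3\log n)$. Albers and Büttner [2] matched the optimal stall time on $D$ disks with $2(D-1)$ extra locations. Without extra locations the problem is APX-hard if $D$ is part of the input [7]. Much less is known outside the classical model. For write requests, Albers and Büttner [1] approximated the elapsed time and proved an NP-completeness result. For hierarchies without prefetching, Gill [14] gave upper and lower bounds on the offline optimum and pointed out that no counterpart of Belady's optimal rule [9] had been found. We know of no earlier guarantee on the stall time with writes or with more than one cache.

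In Secs. 2 and 3 we give such a guarantee for every fixed storage system. Our deterministic polynomial-time algorithm uses $O(\Delta)$ extra locations in each cache. It begins with $O(\Delta)$ start-up transfers and then incurs stall time at most OPT. If the start-up is counted, the stall time is at most $\mathrm{OPT}+O(\Delta F_{\max})$. For one cache and independent disks without replication we remove the start-up, using $O(\rho\Delta)$ extra locations. We leave open whether it can be removed in general.

In Sec. 4 we show that the square root is necessary. There is a constant $\gamma>0$ such that, unless P = NP, $\gamma\sqrt{K\log n}$ extra locations per cache do not permit any approximation factor, even with a free start-up. This holds for the two simplest extensions of the single disk model: adding a second cache level, and adding write requests. The hard inputs have $\rho=1$, and their length and transfer times are polynomial in $K$. Thus either extension raises the extra cache needed from a constant to $\Theta(\sqrt{K\log n})$, and no fixed network with bounded $\rho$ needs more than this when $K\ge\log n$.

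The main difficulty is that an optimal schedule may keep a link busy all the time. Rounding the commodities of a flow independently creates a backlog on such a link that can grow polynomially with $n$. We control only the number of *distinct* blocks crossing a link in each time window, and we remove the repetitions with a small additional cache.

Several ingredients come from earlier work. The use of multicommodity flows follows [4], and rounding by repeated halving follows [16]. The link between distinct blocks in windows and Belady's rule appears in [12]. The priority rule in Sec. 3.2 is the nearest-to-source rule of adversarial queueing theory [8, 13]. The lower bound adapts the gap amplification of Charikar, Newman and Nikolov [11].

## 2 Modeling Storage Systems by Network Flows

We first relax the problem to a multicommodity flow problem with linear side constraints. We then round the flow to one path per commodity. The exact timing of transfers is deferred to Sec. 3.

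### 2.1 The Network

Blocks that are never requested are evicted at time 0 and ignored. Write requests divide the history of each remaining block into *versions*. A version is created by write request $\beta$, where $\beta=0$ for an initial version. It ends with the next write request $\delta$ to its block, where $\delta=n$ if there is none. The *requests to the version* are the requests $t\in(\beta,\delta]$ to its block. There are at most $2n$ versions, and each is a commodity.

**Definition 1.** Consider a version whose block has the set $H$ of home disks.

- A *state* is a set $S$ of caches and home disks that contains a cache or equals $H$.
- A *move* from state $S$ to state $S'$ is given by a possibly empty sequence of links. Their heads are distinct caches or home disks outside $S$. Each tail is in $S$ or is the head of an earlier link. The state $S'$ arises by adding the heads to $S$ and then deleting some caches.
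- A *plan* consists of states $S_\beta,\ldots,S_\delta$ and, for each *step* $t\in(\beta,\delta]$, a move from $S_{t-1}$ to $S_t$. If $\beta=0$, then $S_\beta$ is the initial set of copies; otherwise $S_\beta=\{r\}$. For each request $t$ to the version we require $r\in S_t$.

The plans of a version are the source-sink paths of a layered network with $O(n)$ vertices and edges. For a family of plans, let $\mathrm{load}_v(t)$ be the number of plans with $\beta<t\le\delta$ and $v\in S_t$. Let $\mathrm{use}_e(s,t)$ be the number of occurrences of link $e$ in steps $s+1,\ldots,t$. Both quantities extend linearly to flows.

We send one unit of flow for each version. In addition, a variable $T_t$ represents the time at which the service of $\sigma(t)$ begins, and $Y_e(t)$ represents the work done on $e$ by then, measured in blocks. We set $T_0=-1$ and $Y_e(0)=0$. The linear program minimizes $T_n+1-n$ subject to the following constraints, for all $t\in\{1,\ldots,n\}$, caches $v$, links $e$ and channels $C$:

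$$\mathrm{load}_v(t)\le k_v, \tag{1}$$
$$\mathrm{use}_e(0,t)\le Y_e(t)\le \mathrm{use}_e(0,t)+1,\qquad Y_e(t-1)\le Y_e(t), \tag{2}$$
$$\sum_{e\in C}F_e\bigl(Y_e(t)-Y_e(t-1)\bigr)\le T_t-T_{t-1},\qquad T_t-T_{t-1}\ge1. \tag{3}$$

**Lemma 2.** *The value of the linear program is at most* OPT.

*Proof.* Take an optimal schedule with service times $T_t$. For each version and each $t\in(\beta,\delta]$, let $S_t$ be the set of memories holding a complete copy while $\sigma(t)$ is served. For each memory outside $S_{t-1}$ that receives the version during $(T_{t-1},T_t]$, select the first transfer that delivers it. A source holds its copy until the transfer ends. Hence the selected transfers, ordered by end time, form a move from $S_{t-1}$ to $S_t$. We obtain plans satisfying (1).

Let $F_eY_e(t)$ be the time spent on selected transfers along $e$ before $T_t$. At most one of them is partly done at $T_t$, which gives (2). Transfers in one channel do not overlap, which gives (3). □

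### 2.2 Halving a Family of Plans

We use a standard consequence of Hoeffding's inequality and the method of conditional expectations, see [6]. Given $m\ge2$ linear forms, each with at most $M$ nonzero coefficients, all in $\{\pm\frac12,\pm1\}$, one can find in polynomial time a $\pm1$ assignment that makes each form $O(\sqrt{M\log m})$ in absolute value.

**Lemma 3.** *Let a family of plans be partitioned into pairs $(P_j,P'_j)$, where $P_j$ and $P'_j$ belong to the same version. Suppose that $M\ge1$ and that the total load of all caches is at most $M$ at every $t$. In polynomial time we can find one plan $R_j$ for each pair such that the new family satisfies, for all caches $v$, links $e$ and $0\le s<t\le n$,*
$$\mathrm{load}^{\rm new}_v(t)\le\tfrac12\mathrm{load}_v(t)+O(\sqrt{M\log n}),$$
$$\mathrm{use}^{\rm new}_e(s,t)\le\tfrac12\mathrm{use}_e(s,t)+O(\sqrt{M\log n}).$$

*Proof.* Cut each pair at $\delta$ and at every index where its two states agree; $\beta$ is such an index. The steps between two consecutive cuts form a *segment*. We may follow either $P_j$ or $P'_j$ on each segment and always obtain a plan.

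Call a segment *open at $t$* if it contains step $t$ and its two states at $t$ differ. A version has only one state without a cache, so each segment open at $t$ contributes to the load at $t$. Hence at most $M$ segments are open at any $t$.

*Choosing the segments.* The *type* of a segment is the ordered pair of the sets of links used on it by $P_j$ and by $P'_j$. There are $O(1)$ types. Sort all segments of one type, from all pairs, by their first step. Couple the first with the second, the third with the fourth, and so on. Each couple gets a sign, which decides which of its two segments follows the unprimed plan. The other segment follows the primed plan. A leftover segment gets a sign of its own. Let $R_j$ be the resulting plans.

For uniformly random signs, the new load of $v$ at $t$ has mean $\frac12\mathrm{load}_v(t)$ and depends on at most $M$ signs.

Next fix a link $e$ and a window $J=(s,t]$. Let $Z$ be the number of segments whose chosen part uses $e$ in a step of $J$. The mean of $Z$ is at most $\frac12\mathrm{use}_e(s,t)$. A couple with both segments disjoint from $J$ contributes nothing. A couple with both segments inside $J$ contributes the same amount for either sign, because its segments have the same type.

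Every other couple is of one of two sorts. It may contain a segment that meets $J$ without lying inside $J$. Such a segment is open at $s$ or at $t$, so there are at most $2M$ of these couples. Otherwise one segment begins in $J$ and the other begins outside $J$. By the sorting, there are at most two such couples per type. Thus $Z$ depends on only $2M+O(1)$ signs, however long $J$ is.

The deviations of all these quantities from their means are $O(n^2)$ linear forms of the required kind. We can therefore choose the signs so that every deviation is at most some $\lambda=O(\sqrt{M\log n})$. For a fixed link $e$, write $b(t)=\frac12\mathrm{use}_e(0,t)$. We have shown that
$$\bigl|\{j: R_j\text{ uses }e\text{ in }(s,t]\}\bigr|\le b(t)-b(s)+\lambda . \tag{4}$$

*Removing repetitions.* For each link $e$ we maintain a set $Q_t$ of plans, starting with $Q_0=\emptyset$. In step $t$ we add all plans that use $e$ in this step. We then remove $c_t=\lfloor b(t)\rfloor-\lfloor b(t-1)\rfloor$ plans, or all of them if there are fewer. We remove those whose next use of $e$ is furthest away, treating no further use as infinitely far.

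We claim that $|Q_t|\le\lambda+1$. Assume $Q_t\ne\emptyset$. Let $s<t$ be the largest index such that $Q_s=\emptyset$ or some plan removed in step $s$ uses $e$ again by step $t$. In either case every plan in $Q_s$ uses $e$ in $(s,t]$. In each step $i\in(s,t]$ exactly $c_i$ plans are removed, and none of them returns by step $t$. These plans and those in $Q_t$ are distinct, and all of them use $e$ in $(s,t]$. Since $\sum_{s<i\le t}c_i\ge b(t)-b(s)-1$, the claim follows from (4).

Call a use of $e$ in step $t$ *redundant* if its plan is in $Q_{t-1}$. Every other use adds an element to the set. Hence any window $(s,t]$ contains at most
$$|Q_t|+\sum_{s<i\le t}c_i\le b(t)-b(s)+\lambda+2$$
nonredundant uses. If the head of $e$ is a disk, no use is redundant, since a plan enters a disk at most once.

Finally we modify the plans, for all links simultaneously. If the head $v$ of $e$ is a cache, add $v$ to the state $S_t$ of each plan in $Q_t$ with $t\le\delta$. Then delete from every move the links whose heads lie in the enlarged preceding state. The results are plans, because a plan in $Q_t$ either used $e$ in step $t$ or was in $Q_{t-1}$. All redundant uses disappear, and each load grows by at most $|E|(\lambda+1)$. □

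### 2.3 Rounding the Flow

**Lemma 4.** *From a solution of the linear program we can compute in polynomial time one plan per version such that, for all caches $v$, links $e$ and $s<t$,*
$$\mathrm{load}_v(t)\le k_v+O(\Delta),\qquad \mathrm{use}_e(s,t)\le Y_e(t)-Y_e(s)+O(\Delta). \tag{5}$$

*Proof.* By (1) and (2), the flow satisfies (5) with 1 in place of $O(\Delta)$. Decompose each commodity into $O(n)$ weighted plans. Round the weights down to multiples of $2^{-h}$ and give the remainder to one of the plans. A plan uses a link at most $n$ times. For a suitable $2^h=O(n^3)$, each value of load and use therefore changes by at most 1. We now have $2^h$ plans per version, counted with multiplicity, each of weight $2^{-h}$.

Apply Lemma 3 $h$ times, doubling the weights each time. Suppose that there are $2^i$ plans per version and that $\kappa_i\ge1$ bounds the weighted total load. With $M=2^i\kappa_i$, the next application increases each weighted load, the weighted total load and each weighted use by at most $c\,2^{-i/2}\sqrt{\kappa_i\log n}$, for a constant $c$. We may thus take $\kappa_h=K+|V|$ and
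$$\kappa_{i-1}=\kappa_i+c\,2^{-i/2}\sqrt{\kappa_i\log n}.$$
Then $\sqrt{\kappa_{i-1}}\le\sqrt{\kappa_i}+c\,2^{-i/2}\sqrt{\log n}$, and so $\sqrt{\kappa_0}\le\sqrt{\kappa_h}+O(\sqrt{\log n})$. The total increase is at most $\kappa_0-\kappa_h=O(\sqrt{K\log n}+\log n)$. □

## 3 From Plans to Schedules

Fix an optimal solution of the linear program and the plans of Lemma 4. Replace each $T_t$ by $\lfloor T_t\rfloor$. The times remain strictly increasing, and $T_n+1-n\le\mathrm{OPT}$. We construct three schedules, each serving $\sigma(t)$ at time $T_t$. In $\Sigma_1$ all transfers are instantaneous. In $\Sigma_2$ a transfer is instantaneous only at time 0 or when its block is in $r$. The schedule $\Sigma_3$ is feasible after a start-up.

### 3.1 Instantaneous Transfers and Slots

Group the moves of step $t$ into $O(1)$ *kinds* according to their two states and their link sequence. If there are $N$ moves of one kind, $\Sigma_1$ performs the $j$-th of them instantaneously at time
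$$T_{t-1}+\bigl\lceil j(T_t-T_{t-1})/N\bigr\rceil .$$
A *slot* of link $e$ is an interval of length $F_e$ with integer ends that is reserved for $e$.

**Lemma 5.** *The schedule $\Sigma_1$ uses $O(\Delta)$ extra locations per cache. We can compute $O(n^2)$ slots in $[0,\infty)$, nonoverlapping within each channel, with the following property. For each link $e$ and all integers $\tau\le\tau'$, the number of transfers of $\Sigma_1$ along $e$ in $[\tau,\tau']$ exceeds the number of slots of $e$ contained in $[\tau,\tau']$ by at most $O(\Delta)$.*

*Proof.* The states from which the moves of step $t$ start put at most $k_v+O(\Delta)$ copies into cache $v$. This is clear for $t=1$. For $t>1$ it follows from (5), since a new version takes over the location of its predecessor in $r$. During $[T_{t-1},T_t]$, the number of completed moves of each kind is within 1 of a linear function of time. Hence the occupancy of a cache, and the cumulative number of transfers along a link, are within $O(1)$ of the linear interpolation of their values before and after the step. This proves the first claim.

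Let $y_e$ be the piecewise linear function with $y_e(T_t)=Y_e(t)$, constant outside $[T_0,T_n]$. Suppose that a function is linear between consecutive $T_t$ and rises by at most $c\ge0$ from any $T_s$ to any later $T_t$. Then it rises by at most $c$ on every subinterval of $[T_0,T_n]$. Applying this to (3) and (5), we get, for all $\tau\le\tau'$,
$$\sum_{e\in C}F_e\bigl(y_e(\tau')-y_e(\tau)\bigr)\le\tau'-\tau+1, \tag{6}$$
and $\Sigma_1$ has at most $y_e(\tau')-y_e(\tau-1)+O(\Delta)$ transfers along $e$ in $[\tau,\tau']$. The additive 1 in (6) comes from rounding the $T_t$.

For $j=1,\ldots,\lfloor Y_e(n)\rfloor$, release the $j$-th slot of $e$ at the first integer time at which $y_e\ge j$. Each channel $C$ runs its slots in order of release, without unnecessary idle time. Put $\Phi=\sum_{e\in C}F_e$. By (6), the slots of $C$ released in $[\tau,\tau']$ have total length at most $\tau'-\tau+\Phi+2$. Taking $\tau$ to be the start of a busy period shows that each slot ends within $\Phi+2$ time units of its release.

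Thus $[\tau,\tau']$ contains at least $y_e(\tau'-\Phi-2)-y_e(\tau)-1$ slots of $e$. By (6) and $\Phi/F_e\le|E|\rho$, this is at least $y_e(\tau')-y_e(\tau-1)-O(\rho)$. □

### 3.2 Batching Transfers

We cannot assign transfers to slots separately on each link, because a copy has to arrive before it is passed on. Moreover, a block may travel around a cycle many times. We handle this with two tools.

For a sequence $w$ of links and a set $S\subseteq V$, obtain $w(S)$ by scanning $w$ and adding the head of each link whose tail is already present. To *thin* $w$, read it from one of its ends and maintain the subsequence $w'$ of accepted links, in their original order. Accept the next link exactly if including it changes the map $S\mapsto w'(S)$.

**Lemma 6.** *Thinning from either end accepts at most $|V|^2$ links, and $w'(S)=w(S)$ for all $S$.*

*Proof.* The map of a concatenation is the composition of the maps, so the equality follows by induction. A map is determined by the sets $w'(\{u\})$, $u\in V$. Each accepted link enlarges one of these sets and shrinks none. □

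The second tool is a queueing process. Finitely many *jobs* arrive at integer times. Each job has a link, a *rank* in $\{0,\ldots,|V|^2\}$, and possibly a *predecessor*, which has smaller rank and arrives no later. No job is the predecessor of two jobs.

When a slot begins, it considers the waiting jobs of its link that have no unfinished predecessor. If there are any, it takes one of smallest rank, which finishes at the end of the slot. At any one time, completions are processed first, then arrivals, and then beginnings of slots. A job is *pending* at $\tau$ if it has arrived but not finished by $\tau$.

**Lemma 7.** *Let $\Gamma\ge1$. Suppose that, for each link and each closed interval with integer ends, the number of arrivals exceeds the number of slots contained in the interval by at most $\Gamma$. Then $O(\Gamma)$ jobs are pending at any time.*

*Proof.* Let $B_j$ be the maximum number of simultaneously pending jobs of rank at most $j$, and let $B_{-1}=0$. Fix $j$, a link $e$ and a time $\tau$. Let $\tau'\le\tau$ be the last time at which a slot of $e$ begins and takes no job of rank at most $j$. If there is no such time, choose $\tau'\le\tau$ before all arrivals.

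Each job of $e$ with rank at most $j$ that is pending at $\tau'$ has a pending predecessor. There are thus at most $B_{j-1}$ such jobs. If $[\tau',\tau]$ contains $N$ slots of $e$, then at most $N+\Gamma$ further jobs of $e$ arrive by $\tau$, and at least $N-1$ jobs of rank at most $j$ finish. Summing over the links gives $B_j\le|E|(B_{j-1}+\Gamma+1)$. There are $O(1)$ ranks. □

The proof concerns a single run of the process, so jobs and ranks may be chosen while it runs. We combine the two tools in a *batch*. A batch receives transfers of one version and thins them as they arrive. Its $i$-th accepted transfer becomes a job of rank $i$, whose predecessor is the $(i-1)$-st accepted transfer if $i>1$. The first transfer is always accepted. The batch *closes* as soon as none of its jobs is pending. In particular, the number of open batches never exceeds the number of pending jobs.

To *execute* a batch, we perform its accepted transfers in their original order and evict no copy of the version meanwhile. We skip a transfer if its source has no copy or its target already has one. Suppose that the batch received the sequence $w$ and starts with copies in $S$. By Lemma 6 it ends with copies in $w(S)$. It occupies at most one location in each cache.

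### 3.3 Constructing the Schedule

**The backward pass.** Divide the steps of each version into *gaps* $(s,t]$, where $s$ is $\beta$ or a request to the version, and $t$ is the next request to the version or $\delta$. In $\Sigma_1$ the transfers of this gap occur in $[T_s+1,T_t]$. Give each link $e$ the additional fictitious slots $[-jF_e,-(j-1)F_e]$ for $j\ge1$.

Run the queueing process with time reversed. The transfers of $\Sigma_1$ arrive in reverse order. A transfer joins the open batch of its gap, or opens a new batch if there is none. Because of the fictitious slots, every job gets a slot. In ordinary time, Lemmas 5 and 7 give the following bound.

(∗) For each $\tau$, there are $O(\Delta)$ jobs that occur in $\Sigma_1$ at time $\tau$ or later and whose slots begin before $\tau$.

In ordinary time, a batch of the gap $(s,t]$ covers an interval $[\tau_0,\tau_1]$ with $\tau_1\le T_t$. It receives exactly the transfers of its gap that occur in $(\tau_0,\tau_1]$. Its jobs have nonoverlapping slots in $[\tau_0,\tau_1]$, in their original order. The intervals of different batches of one gap do not overlap.

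The schedule $\Sigma_2$ treats a version as $\Sigma_1$ does, except during these intervals.

- If $\tau_0\ge T_s+1$, it executes the batch in its slots, starting from the state of $\Sigma_1$ at time $\tau_0$.
- If $\tau_0<T_s+1$, it starts the execution at time $T_s+1$ from state $S_s$. Jobs whose slots begin before $T_s+1$ are called *premature* and are performed instantaneously at time $T_s+1$. The remaining jobs use their slots.

In both cases the set of copies at $\tau_1$ contains the state of $\Sigma_1$ at $\tau_1$ and includes the same disks. We then evict the surplus cache copies. No request to the version is served during an execution, so all requests are still served on time. By (∗), only $O(\Delta)$ batches are being executed at any time. Hence $\Sigma_2$ uses $O(\Delta)$ extra locations per cache. Skipped transfers are not considered part of $\Sigma_2$.

Only the premature transfers violate the rules of the model. By (∗), there are $O(\Delta)$ of them at time 0. They form the *start-up*, and we perform them one after another before time 0, using $O(\Delta)$ extra locations. Every other premature transfer occurs at a time $T_s+1$ with $s\ge1$. Its version has just been requested or created, so it is in $r$ and has no transfer in progress.

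**The forward pass.** We run the queueing process again on the same slots, now in ordinary time and until $T_n+1$. Each transfer of $\Sigma_2$ outside the start-up arrives at its starting time, in the order of $\Sigma_2$, and is treated as follows.

- If its version has an open batch, it joins that batch.
- Otherwise, if it is premature, it opens a batch.
- Otherwise it becomes a job of rank 0 without a predecessor.

Jobs of rank 0 arrive at the beginnings of distinct slots. By induction each is taken at once, so it runs exactly as in $\Sigma_2$.

We check the hypothesis of Lemma 7 for a link and an interval $[\tau,\tau']$. In the backward pass, each transfer arriving in this interval obtained its own slot, which begins no later than $\tau'$. Of those slots that begin at $\tau$ or later, all but one are contained in $[\tau,\tau']$. A transfer whose slot begins before $\tau$ is premature. It arrives no later than it occurs in $\Sigma_1$, so it is counted in (∗). Lemma 7 thus applies with $\Gamma=O(\Delta)$, and $O(\Delta)$ batches are open at any time.

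The schedule $\Sigma_3$ treats a version as $\Sigma_2$ does, except while the version has an open batch. It then executes the batch in its slots. The version is in $r$ when the batch opens and is not evicted, so all requests to it can be served in the meantime.

When the batch closes, the version has reached the target of every transfer that the batch received. It therefore has a copy wherever $\Sigma_2$ has a copy or a transfer under way just before that moment. We evict the other cache copies, omit the rest of any such transfer, and resume following $\Sigma_2$. Jobs of a version that would finish after $T_\delta$ keep their slots but are not performed. This is harmless, because the version then stays in $r$ until it ends.

After the start-up, every transfer of $\Sigma_3$ runs in its own slot from Lemma 5, and its source holds the block throughout. Each open batch costs at most one more location per cache. Both passes can be simulated event by event in polynomial time. We have proved our main upper bound.

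**Theorem 8.** *For every fixed storage system there is a deterministic polynomial-time algorithm that computes a schedule with $O(\Delta)$ extra locations in each cache, where $\Delta=\sqrt{K\log n}+\log n+\rho$. After a start-up of $O(\Delta)$ transfers, the schedule has stall time at most* OPT. *Including the start-up, its stall time is at most $\mathrm{OPT}+O(\Delta F_{\max})$.*

### 3.4 Systems with a Single Cache

For parallel disks with read and write requests, the additive term can be avoided.

**Theorem 9.** *Consider a fixed system in which $r$ is the only cache, each disk has one link into $r$, and these links lie in different channels. If each block has one home disk, a schedule with stall time at most* OPT, *no start-up and $O(\rho\Delta)$ extra locations can be computed in polynomial time.*

*Proof.* Let $e$ be the link from disk $d$ to $r$. Let $N_d(t)$ count the distinct blocks of $d$ among $\sigma(1),\ldots,\sigma(t)$ that are not initially cached. Add the constraints $T_t\ge F_eN_d(t)$ to the linear program. Every schedule satisfies them, and they survive rounding down the $T_t$.

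Construct $\Sigma_3$. Its start-up consists of at most $B=O(\Delta)$ fetches of blocks that are not initially cached, where we take $B\ge1$. For every block not initially cached, call the last fetch before its first request *compulsory* and delete any earlier fetches. Call all other transfers *optional*.

Fix a disk with link $e$ into $r$, and write $F=F_e$. Let $\tau$ be the end of the $\lceil\rho B\rceil$-th optional transfer in the channel of $e$, or $\infty$ if there are fewer. Pin the blocks of the optional transfers in this channel up to $\tau$: never evict them once they are cached, and delete all their optional transfers. Doing this for all disks simultaneously costs $O(\rho B)$ locations.

Up to $\tau$, the channel now carries only compulsory fetches along $e$. Including those of the start-up, let them begin at $s_1<\cdots<s_m$. Let $d_1<\cdots<d_m$ be the sorted times of the first requests to their blocks. Feasibility gives $s_i+F\le d_i$, and the added constraints give $iF\le d_i$. Moreover $mF\le\tau$, because for finite $\tau$ the deleted transfers took at least $BF$ time units.

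Fetch the block first requested at $d_i$ at time $\max\{s_i,(i-1)F\}$. These fetches begin at nonnegative times and do not overlap, and the $i$-th ends by $\min\{d_i,\tau\}$. The number of fetches begun by any given time does not increase, so neither does the occupancy of the cache. □

## 4 A Matching Lower Bound

In both systems below, a schedule has to commit to a set $X$ of blocks that it will be able to evict from $r$ and fetch again quickly. The request sequence then checks whether $X$ meets each of many given sets in enough elements.

### 4.1 A Family of Tests

We start from a theorem of Petrank [17] on 3-dimensional matching. The input consists of disjoint sets $Z_1,Z_2,Z_3$ of size $q$ and a set $U\subseteq Z_1\times Z_2\times Z_3$. There are constants $b$ and $\alpha>0$ such that the following two cases are NP-hard to distinguish, even if each element lies in at least one and at most $b$ triples. In a *yes-instance*, $U$ contains $q$ disjoint triples. In a *no-instance*, it contains at most $(1-\alpha)q$ disjoint triples. We assume that $q$ is large and write $N=|U|$, so $q\le N\le bq$.

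A *test* is a pair $(A,\theta)$ with $A\subseteq U$ and an integer $0\le\theta\le\min\{q,|A|\}$.

**Lemma 10.** *In polynomial time we can construct a family of tests, including $(\emptyset,0)$ and $(U,q)$, such that the following holds for some $g=\Omega(\sqrt{q\log q})$.*

- *In a yes-instance, some $X\subseteq U$ has $|X\cap A|=\theta$ for all tests. In particular, $|X|=q$.*
- *In a no-instance, every $X\subseteq U$ with $|X|\le q+g$ has $|X\cap A|<\theta-g$ for some test.*

*Proof.* For $Y\subseteq Z_i$, let $A(Y)$ be the set of triples that meet $Y$. Split each $Z_i$ into $p=\lfloor\log_2q\rfloor$ groups of size at most $2q/p$. Construct a 4-wise independent uniform sample space of vectors in $\{\pm1\}^{Z_i}$ of polynomial size [5]. For each vector and each of the $2^p$ ways of negating some groups, let $Y$ be the set of negative coordinates and include the test $(A(Y),|Y|)$. Add $(\emptyset,0)$ and $(U,q)$. A set of $q$ disjoint triples satisfies the first claim.

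Consider a no-instance and a set $X$ with $|X|\le q+g$. For each element $x$, let $z_x+1$ be the number of triples of $X$ containing $x$. Call $x$ *bad* if $z_x\ne0$, and suppose that $m$ elements are bad. The triples of $X$ without bad elements are disjoint, and there are at least $q-m-bm$ of them. Hence $m\ge\alpha q/(b+1)$, and some $Z_i$ contains at least $m/3$ bad elements.

Let the $j$-th group of this $Z_i$ contain $m_j$ bad elements. Draw $\chi$ from the sample space, and let $\xi_j$ be the sum of $\chi_xz_x$ over the group. Then $\mathbf E\xi_j^2\ge m_j$ and $\mathbf E\xi_j^4\le3(\mathbf E\xi_j^2)^2$. For $m_j>0$, Hölder's inequality gives
$$\mathbf E|\xi_j|\ge\frac{(\mathbf E\xi_j^2)^{3/2}}{(\mathbf E\xi_j^4)^{1/2}}\ge\sqrt{m_j/3}\ge m_j\sqrt{\frac{p}{6q}} .$$
Thus some $\chi$ has $\sum_j|\xi_j|=\Omega(\sqrt{qp})$. This exceeds $3g$ if $g$ is a small enough multiple of $\sqrt{q\log q}$, with a factor depending only on $\alpha$ and $b$.

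After negating the groups with $\xi_j<0$, we have $\sum_{x\in Z_i}\chi_xz_x>3g$. We also have $\sum_{x\in Z_i}z_x=|X|-q\le g$. The set $Y$ of negative coordinates therefore satisfies
$$|X\cap A(Y)|-|Y|=\sum_{x\in Y}z_x<\frac{g-3g}{2}=-g. \qquad\square$$

### 4.2 The Request Sequences

**Theorem 11.** *Consider either of the following systems.*

(a) *One cache and one disk with a link in each direction, in one channel or in two, with read and write requests.*

(b) *A disk, a second cache and the cache $r$, joined in this order by two links in separate channels, with read requests only.*

*For every $\varepsilon\in(0,1)$ there is a $\gamma>0$ such that, on inputs with $K,F_{\max}\le n^\varepsilon$, the following two cases are NP-hard to distinguish.*

- $\mathrm{OPT}=0$.
- *Every schedule with at most $\gamma\sqrt{K\log n}$ extra locations per cache has stall time greater than $n^{1-\varepsilon}$, even after an arbitrary free start-up.*

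*Proof.* The blocks are the $N$ triples, $q$ auxiliary blocks and one idle block. A *pause* is a run of read requests to the idle block. The cache $r$ has size $N+1$ and initially holds $U$ and the idle block. The link into $r$ has transfer time $N$.

The *burst* of a test $(A,\theta)$ reads the blocks of $U\setminus A$ and the first $\theta$ auxiliary blocks, once each. It has at most $N$ requests. Let $\pi$ consist of the bursts of all tests, with a pause of length $N^2$ before each burst and after the last. Let $\ell$ be the length of $\pi$. The other link of the system has transfer time $W=2\ell+1$. We need two facts about $\pi$.

First, let $X$ be the set given by Lemma 10 for a yes-instance. Suppose that the blocks of $X$ and the auxiliary blocks may be evicted from $r$ and are available at the tail of the link into $r$. Keep $U\setminus X$ and the idle block in $r$. A burst needs $|X\setminus A|+\theta=q$ further blocks. They fit into $r$ and can be fetched during the preceding pause. Thus $\pi$ can be served without stalling, starting and ending with $U$ and the idle block in $r$.

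Second, let $X\subseteq U$ be arbitrary. Suppose that a schedule with $\mu$ extra locations per cache serves $\pi$ without stalling and keeps $U\setminus X$ in $r$ throughout. Since a fetch takes $N$ time units, every block of a burst already occupies a location in $r$ when the burst begins. So do the blocks of $A\setminus X$. Hence $N+\theta-|X\cap A|\le N+1+\mu$, that is,
$$|X\cap A|\ge\theta-\mu-1\quad\text{for all tests.} \tag{7}$$

We now define *rounds*. We show that a yes-instance has $\mathrm{OPT}=0$, whereas in a no-instance every schedule with $2\mu+3\le g$ stalls within every round.

*System (a).* A round consists of one write to each block of $U$, a pause of length $qW$, and $\pi$. In a yes-instance we write back $X$ during this pause and never stall.

Suppose that a round of a no-instance is served without stalling. It lasts less than $(q+1)W$ time units. Let $X$ be the set of blocks whose new versions reach the disk during the round. Then $|X|\le q$, and the blocks of $U\setminus X$ cannot be evicted during $\pi$. Now (7) contradicts Lemma 10.

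*System (b).* The second cache has size $2q$ and initially holds the auxiliary blocks. The sequence begins with a pause of length $qW$, and each round is $\pi\pi$. In a yes-instance we load $X$ into the second cache during the initial pause and never stall.

Suppose that a round of a no-instance is served without stalling. It lasts less than $W$ time units, so at most one *exceptional* block arrives from disk during the round. Call a triple or an auxiliary block *stranded* if it is neither exceptional nor in the second cache when the round begins. A stranded block cannot be fetched into $r$ during the round. It is requested in the second copy of $\pi$, in the burst of $(\emptyset,0)$ or $(U,q)$. Hence it stays in $r$ throughout the first copy.

When the burst of $(\emptyset,0)$ begins in the first copy, all of $U$ occupies locations in $r$. So at most $\mu+1$ auxiliary blocks are stranded, and the second cache holds at least $q-\mu-2$ auxiliary blocks when the round begins. The set $X$ of triples that are not stranded therefore satisfies
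$$|X|\le(2q+\mu)-(q-\mu-2)+1=q+2\mu+3\le q+g .$$
Again (7) contradicts Lemma 10. Neither argument for no-instances uses the initial cache contents, so a start-up does not help.

It remains to choose the number $R$ of rounds. For some constant $c$, the values $K$ and $W$, the length of a round and the length of the initial pause are at most $q^c$. Take $R=q^{\lceil(c+1)/\varepsilon\rceil}$. Then $R\le n<Rq^{c+1}$ and $n^\varepsilon\ge q^{c+1}$. It follows that $K,F_{\max}\le n^\varepsilon$ and $R>n^{1-\varepsilon}$. Finally, $K=O(q)$ and $\log n=O(\varepsilon^{-1}\log q)$. For a small enough $\gamma>0$, every $\mu\le\gamma\sqrt{K\log n}$ thus satisfies $2\mu+3\le g$. □

For $\varepsilon=1/4$, these inputs have $\Delta F_{\max}=o(n^{3/4})$, so the additive term of Theorem 8 is smaller than the gap. With separate channels they also have $\rho=1$ and $\Delta=O(\sqrt{K\log n})$. Together with Theorems 8 and 9, this gives the following threshold.

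**Corollary 12.** *Assume* P ≠ NP, *and consider either system of Theorem 11 with separate channels, on inputs with $K\ge\log n$. There are constants $0<\gamma<\gamma'$ with the following properties. With $\gamma'\sqrt{K\log n}$ extra locations per cache, stall time $\mathrm{OPT}+O(\Delta F_{\max})$ can be achieved in polynomial time, and in system (a) even stall time at most* OPT. *With $\gamma\sqrt{K\log n}$ extra locations per cache, no polynomial-time algorithm guarantees stall time $f(n)\cdot\mathrm{OPT}+O(\Delta F_{\max})$ for any function $f$.*
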